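# The Worst-Case Training Error of BrownBoost under Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much adversarial noise Freund's BrownBoost algorithm of 2001 tolerates. Suppose that a fraction $\eta$ of the sample is corrupted and that the weak learner has edge $\gamma$ on the rest. With time parameter $c$ and target error $\epsilon$, BrownBoost either halts or reaches training error at most $\epsilon+(1-\epsilon)e^c\rho$, up to an arbitrarily small excess, where $\rho\approx\eta/\gamma$. We prove that this bound, capped at one, is exact in the limit of small $\gamma$. One sample of confidence-rated features attains it with the greedy weak learner, simultaneously for all $c$ above a fixed positive constant. Optimally tuned BrownBoost thus has worst-case error $\rho^{1/2+o(1)}$, whereas smooth boosting achieves $O(\rho)$. For $c\ge1$ and an adaptive weak learner, the gap persists with binary hypotheses and inverse polylogarithmic edges.

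We also answer Freund's question whether the values of $c$ for which BrownBoost halts form an interval. With two confidence-rated features and a small enough stopping threshold, it can be made to halt on any compact set of positive values and to run forever on any disjoint compact set.

**Keywords:** boosting, BrownBoost, adversarial noise, non-convex potentials, lower bounds

## 1. Introduction

BrownBoost (Freund, 2001) was designed for noisy data. Unlike AdaBoost, it lowers the weight of an example once its margin is sufficiently negative. A parameter $c$ sets both the fraction of the sample that may be abandoned and a clock that must run down before the algorithm halts. Freund proved that if the clock reaches zero, the training error equals its target exactly.

That theorem does not say what happens on noisy data, where the clock may never reach zero. Freund left two questions about this situation. The first is to make the noise resistance of the algorithm precise. The second concerns his proposal to tune $c$ by binary search: do the values of $c$ for which BrownBoost halts form an interval? We answer the first question for adversarial noise, and the second in the negative.

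Later work made the first question more pressing. Long and Servedio (2010) showed that random label noise defeats convex potential boosters, and their theorem does not cover BrownBoost. Experiments on BrownBoost and its relatives (McDonald, Hand, & Eckley, 2003; Freund, 2009; Cheamanunkul, Ettinger, & Freund, 2014) have encouraged the view that giving up on examples makes boosting robust. We know of no earlier quantitative noise guarantee for BrownBoost. For adversarial noise the benchmark is smooth boosting (Servedio, 2003; Gavinsky, 2003), which gives error $O(\eta/\gamma)$ at noise rate $\eta$ and edge $\gamma$.

We prove a guarantee for BrownBoost and show that, for small edges, even its constant cannot be improved. As the noise-to-edge ratio $\rho$ tends to zero, the worst-case error under the best choice of $c$ is asymptotic to
$$\left(\frac8\pi\right)^{1/4}\frac{\sqrt\rho}{(\ln(1/\rho))^{1/4}}.$$
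The lower bound uses confidence-rated features and a learner that always returns the best one. It holds even if $c$ is chosen in hindsight, from above any fixed positive constant. In this model BrownBoost is quadratically worse than boosters that never give up on an example.

All our results concern training error and the algorithm as defined in 2001. We make no claim about the later version whose potential narrows with time (Schapire & Freund, 2012, Chapter 14), or about random label noise.

Section 2 explains the bound informally and Section 3 fixes notation. Section 4 gives the matching upper and lower bounds. Section 5 treats the halting set, Section 6 treats binary hypotheses, and Section 7 lists open problems. The two longer proofs are in the appendix.

## 2. Derivation

This section gives intuition only.

BrownBoost conserves a potential whose average is the target error $\epsilon$. An abandoned example has potential one, and an example with a large positive margin has potential zero. Both have almost no weight. Suppose that the weak hypotheses leave a fraction $b$ of the sample just below margin zero and pull the rest apart, sending a fraction $\epsilon$ of it down and the remainder up. The average potential is still $\epsilon$, so the clock has hardly moved. But the average weight has dropped from $e^{-c}$ to $be^{-c}$.

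Before a corrupted example can be abandoned, it must pass through the peak of the weight function, where its weight is one. At that moment the corrupted examples hold a share of about $\eta/(be^{-c})$ of the weight. If this share exceeds $\gamma$, the edge vanishes and they never get through. This happens for $b$ up to $e^c\eta/\gamma$, and the vote is then wrong on a fraction $b+(1-b)\epsilon$ of the sample. The algorithm has spent its whole error allowance on clean examples.

## 3. Preliminaries

We write $E$ for the average over a sample of $m$ examples, and call the fraction of the sample in a set its *mass*. A hypothesis $h$ takes values in $[-1,1]$ and is described by the numbers $u_j=y_jh(x_j)$. Let $f(z)=e^{-z^2/2}$, and let $\Psi(z)$ be the probability that a standard normal variable exceeds $z$.

We multiply Freund's margins, clock and step lengths by $\sqrt{2/c}$. The margins $r_j$ then start at $0$, and the clock $s$ starts at $s_0=\sqrt{2c}$. Put
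$$z_j=r_j+s,\qquad W=E f(z),\qquad w_j=\frac{f(z_j)}{mW}.$$
On each iteration BrownBoost passes $w$ to the weak learner and receives a hypothesis. It then follows
$$\frac{dr_j}{d\alpha}=u_j,\qquad \frac{ds}{d\alpha}=-g,\qquad g=E_w[u],$$
until the *edge* $g$ is at most a threshold $\nu>0$ or $s=0$. It halts when $s=0$. A hypothesis whose initial edge is at most $\nu$ leaves the state unchanged. Differentiation gives Freund's invariant
$$E\,\Psi(z)=\epsilon,\qquad\text{where }\epsilon=\Psi(s_0).\tag{1}$$

The error of the current *vote* is the mass of $\{r_j\le0\}$. Freund's randomized rule errs on example $j$ with probability $\Psi(r_j)$. Its error is $\epsilon$ on halting, and is always at least half the error of the vote. (His measure of error is twice ours.)

A weak learner is **$(\gamma,\eta)$-weak** if there is a set $N$ of mass at most $\eta$ such that, for every distribution $w$, the returned edge is at least
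$$\gamma-(1+\gamma)w(N).\tag{2}$$
This is what one obtains from edge $\gamma$ outside $N$ and arbitrary behavior on $N$. Given finitely many *features* $h_k$, the **greedy** learner returns a hypothesis of largest edge among the $\pm h_k$. It is $(\gamma,\eta)$-weak whenever some convex combination of the features has margin at least $\gamma$ outside $N$. For $\nu<\gamma$ we define
$$\rho=\frac{(1+\gamma)\eta}{\gamma-\nu},\qquad \mathcal E(c,\rho)=\epsilon+(1-\epsilon)\min\{1,e^c\rho\}.\tag{3}$$

In our constructions an example is specified by its vector $u=(u^k)$, which is realized by the instance $x=yu$ with either label $y$. We write $\lambda_k$ for the coefficient of $h_k$ in the vote and $\Gamma_k=E[f(z)u^k]$ for its unnormalized edge. BrownBoost changes one coefficient at a time. It cannot raise $\lambda_k$ past a point where the edge of $h_k$ is below $\nu$, or lower it past a point where that edge is positive. We use this to confine $\lambda$ to a box.

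A *well* of size $\zeta$ for $h_k$ consists of mass $2\zeta$ with $u^k=1$ and mass $\zeta$ with $u^k=-1$, all other features considered being zero there. It contributes
$$\zeta f(s-\lambda_k)\left(2e^{-2s\lambda_k}-1\right)\tag{4}$$
to $\Gamma_k$. This has the sign of $\beta-s\lambda_k$, where $\beta=\frac12\ln2$ throughout.

## 4. The worst-case error

The upper bound rests on two lemmas. The first shows that small total weight implies small error. An argument of this kind underlies the stopping rule for boosting by filtering in Freund (1995).

**Lemma 1.** *At all times the error of the vote is at most $\epsilon+(1-\epsilon)e^cW$.*

**Proof:** The ratio $(1-\Psi(z))/f(z)=(2\pi)^{-1/2}\int_0^\infty e^{zt-t^2/2}dt$ increases with $z$. If $r_j\le0$ then $z_j\le s_0$, so $1\le\Psi(z_j)+(1-\epsilon)e^cf(z_j)$. Average over the sample and use (1). □

**Lemma 2.** *An iteration that starts with $W\ge\theta>0$ and $g\ge\nu+\Delta$, where $\Delta>0$, either halts the algorithm or lowers the clock by at least $\Delta^2/\bigl(8+8\sqrt{2\ln(1/\theta)}\bigr)$.*

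**Proof:** Let $D=\sqrt{2\ln(1/W)}$, which is positive by (1). Since $E_w[e^{z^2/2}]=1/W$, Jensen's inequality gives $E_w[z^2]\le D^2$. Differentiating with respect to $\alpha$ gives
$$DD'=E_w[z(u-g)],\qquad g'=-E_w[z(u-g)^2].\tag{5}$$
Hence $|D'|\le1$ and $|g'|\le4D$. For $\alpha\le1$ we therefore have $g-\nu\ge\Delta-M\alpha$, where $M=4+4\sqrt{2\ln(1/\theta)}$. Integrate over $0\le\alpha\le\Delta/M$. □

**Theorem 3.** *Run BrownBoost with a $(\gamma,\eta)$-weak learner and $\nu<\gamma$, and let $\rho<\theta\le1$. Within*
$$1+\frac{8\sqrt{2c}\,\bigl(1+\sqrt{2\ln(1/\theta)}\bigr)}{(\gamma-\nu)^2(1-\rho/\theta)^2}$$
*iterations, it either halts, with a randomized rule of error $\epsilon$, or forms a vote of error at most $\mathcal E(c,\theta)$.*

**Proof:** If $W<\theta$, apply Lemma 1. Otherwise $w(N)\le\eta/\theta$, so by (2) the edge exceeds $\nu$ by at least $(\gamma-\nu)(1-\rho/\theta)$. Lemma 2 bounds the number of such iterations. □

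For $\eta=0$ and $\theta=\epsilon e^{-c}$, this gives a vote of error at most $2\epsilon$ within $O((\gamma-\nu)^{-2}\ln(1/\epsilon))$ iterations. Freund's Corollary 4 bounds the halting time of a modified algorithm, with a squared logarithm.

Our main theorem shows that the error bound in Theorem 3 is exact.

**Theorem 4.** *Fix $\rho\in(0,1)$, $\kappa>0$ and $c_0>0$. Let $\gamma$ be sufficiently small, let $0<\nu\le\gamma/2$, and define $\eta$ by (3). There is a sample with finitely many confidence-rated features, one of which has margin $\gamma$ outside a set of mass at most $\eta$, with the following property.*

*For every $c\ge c_0$, BrownBoost with the greedy learner never halts, and from some iteration on its vote has error at least $\mathcal E(c,\rho)-\kappa$.*

**Proof:** See Appendix A. □

**Corollary 5.** *Fix $c_0>0$. At ratio $\rho$, the best error guarantee obtainable by choosing $c\ge c_0$, even after seeing the sample, is $\inf_{c\ge c_0}\mathcal E(c,\rho)$. As $\rho\to0$, this is asymptotic to $(8/\pi)^{1/4}\rho^{1/2}(\ln(1/\rho))^{-1/4}$.*

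Here the output is the randomized rule if BrownBoost halts, and otherwise the best of its votes from an arbitrarily late iteration on.

**Proof:** The proof of Theorem 3 applies from any iteration on, so the first claim follows from the two theorems. For the second, recall that $\epsilon\sim e^{-c}/(2\sqrt{\pi c})$. The choice $c=\frac12\ln(1/\rho)$ gives $\mathcal E=O(\sqrt\rho)$, so every better choice has $c\sim\frac12\ln(1/\rho)$. For such $c$, the product of the two terms of $\mathcal E$ is asymptotic to $\rho/\sqrt{2\pi\ln(1/\rho)}$. Their sum is at least twice the square root of their product, with equality when they agree. □

For comparison, SmoothBoost (Servedio, 2003) with parameter $p$ uses only distributions with $w_j\le1/(pm)$. If all edges are at least a known $\gamma'$, it reaches training error at most $p$ in $O(1/(p\gamma'^2))$ calls. With $p=4\eta/\gamma$, (2) guarantees edge $\gamma/2$. SmoothBoost therefore achieves error at most $4\rho$ with every $(\gamma,\eta)$-weak learner.

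## 5. Searching for the value of *c*

Binary search on $c$ assumes that halting is monotone in $c$. In fact the pattern of halting can be prescribed.

**Theorem 6.** *Let $C_+$ and $C_-$ be disjoint compact subsets of $(0,\infty)$, and let $\kappa>0$. There is a sample with two confidence-rated features such that the following holds for all sufficiently small $\nu>0$. Let the weak learner choose among $\pm h_1,\pm h_2$, returning one with edge above $\nu$ whenever there is one.*

1. *If $c\in C_+$, BrownBoost halts in its second iteration, and its vote has error at most $\kappa$.*
2. *If $c\in C_-$, BrownBoost never halts, and every vote has error at least $\frac12-\kappa$.*

The halting set can thus have arbitrarily many components. Moreover, consider a deterministic search that tries finitely many values and observes only whether each run halts. Let $C_-$ be the values it tries when all runs fail. Then every vote it produces has error at least $\frac12-\kappa$, although an untried value gives error at most $\kappa$ in two iterations.

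Let $S_\pm=\{\sqrt{2c}:c\in C_\pm\}$. We need an approximation lemma.

**Lemma 7.** *There are $x_1,\dots,x_n>0$ and positive rationals $q_1,\dots,q_n$, with $n\ge1$, such that*
$$H(\sigma)=f(\sigma)+\sum_iq_if(\sigma+x_i/\sigma)$$
*is greater than $1$ on $S_+$ and less than $1$ on $S_-$.*

**Proof:** Let $q(y)=\sum_{k\ge1}y^{k-1}/(2^kk!(k-1)!)\ge\frac12$. Termwise integration gives
$$f(\sigma)+f(\sigma)\int_0^\infty e^{-y/\sigma^2}q(y)\,dy=1.$$
By the Weierstrass theorem, some finite sum $\sum_{k\ge0}a_ke^{-k/\sigma^2}$ is positive on $S_+$ and negative on $S_-$. Scale it so that $|a_k|<\frac12$, and add $a_k$ to $q$ on $[k,k+1)$. The density stays positive, and the integral changes by a positive multiple of that sum. Now approximate the integral, uniformly on $S_+\cup S_-$, by a finite positive sum. Finally use $f(\sigma)e^{-y/\sigma^2}=e^{x}f(\sigma+x/\sigma)$ with $x=\sqrt{2y}$, and round the coefficients. □

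**Proof of Theorem 6:** Choose large integers $Y$ and $M$, then a small rational $\mu$, and let $\nu\le\mu^4$. The sample is as follows.

| Role | $(u^1,u^2)$ | Mass |
|---|---|---|
| well | $(1,0)$ and $(-1,0)$ | $2\mu$ and $\mu$ |
| first helper | $(0,1)$ | $\mu^2$ |
| other helpers | $(x_i/\beta,1)$ | $q_i\mu^2$ |
| blocker | $(0,-Y)$ | $\mu^2/Y$ |
| balancer | $(-M,-1)$ | such that $E[u^2]=0$ |
| bulk | $(\pm\mu^3,\mu^3)$ | half of the remainder each |

Superscripts on $u$ are feature indices. The balancer has mass $(\sum_iq_i+O(\mu))\mu^2$. Dividing both features by a constant independent of $\mu$ puts them in $[-1,1]$ and only rescales $\nu$.

At the origin $h_2$ has edge zero, so the first iteration uses $h_1$. For bounded $\lambda$, (1) gives $s=s_0-O(\mu)$, and $\Gamma_1$ equals (4) with $\zeta=\mu$, up to $O(\mu^2)$. The first iteration therefore ends at $\lambda_1=\beta/s_0+O(\mu)$.

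Let $\bar\lambda=(2s_0+2)/(Y-1)$. For $|\lambda_1-\beta/s_0|\le\sqrt\mu$ and $0\le\lambda_2\le\bar\lambda$ we have
$$\Gamma_2/\mu^2=H(s_0)-f(s_0-Y\lambda_2)+o(1).\tag{6}$$
The choice of $Y$, $M$ and $\mu$ makes the last term as small as we wish, uniformly on $S_+\cup S_-$. At $\lambda_2=0$ the right side is positive, so the second iteration uses $h_2$.

Suppose that $s_0\in S_-$, and consider the box $|\lambda_1-\beta/s_0|\le\sqrt\mu$, $0\le\lambda_2\le s_0/Y$. On its two $\lambda_1$-faces, the well pushes inward with strength of order $\mu^{3/2}$ and dominates $\Gamma_1$. By (6), $\Gamma_2$ is positive at $\lambda_2=0$ and negative at $\lambda_2=s_0/Y$. BrownBoost therefore stays in the box, where $s>0$. Half of the bulk has margin $\mu^3(\lambda_2-\lambda_1)<0$.

Suppose that $s_0\in S_+$. By (6), the second iteration reaches $\bar\lambda$. Beyond that point $Y\lambda_2-s\ge s+\lambda_2+2$, so the blocker cancels at most a fraction $e^{-2}$ of the first helper's contribution. Similarly, the balancer cancels at most a fraction $(1+\sum_iq_i)f(M\lambda_1-2s_0)$, which is small. Thus $\Gamma_2$ is at least the contribution of the bulk. By (1), the bulk has $z=s_0+O(\mu)$ at all times. The edge therefore remains $\Omega(\mu^3)$, and the clock runs out. At that moment the bulk has margin $s_0+O(\mu)>0$, so the error is $O(\mu)$. □

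Two features are necessary.

**Proposition 8.** *With one feature and the greedy learner, if BrownBoost halts for some $c$, then it halts for every smaller positive $c$.*

**Proof:** Only the first iteration changes the state, and its direction does not depend on $c$. At a given $\alpha$, (1) shows that $s$ increases with $c$. Also $\partial g/\partial s=-\alpha\operatorname{Var}_w(u)\le0$. A run with smaller $c$ therefore has a smaller clock and an edge at least as large at each $\alpha$, until it halts. □

## 6. Binary hypotheses

The features in Theorem 4 have widely separated magnitudes, and $\gamma$ is extremely small compared with $\rho$. Neither is needed if the weak learner may be an adaptive adversary, as in the games of Freund (1995) and Schapire (2001).

**Theorem 9.** *For every $\kappa\in(0,1)$ there is $\gamma_0>0$ with the following property. Let $L=\ln(1/\rho)\ge1$, $\gamma\le\gamma_0/L^2$ and $0<\nu\le\gamma/2$, and define $\eta$ by (3). On every sufficiently large sample of distinct instances there is a $(\gamma,\eta)$-weak learner with $\pm1$-valued hypotheses such that, for every $c\ge1$, BrownBoost never halts and every vote has error at least*
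$$(1-\kappa)\min\{\mathcal E(c,\rho),1/4\}.$$
*The learner remembers the earlier calls of the current run, but is not told $c$.*

**Proof:** See Appendix B. □

Take $\gamma=\gamma_0/L^2$ and let $\rho\to0$. BrownBoost then has error at least $\eta^{1/2+o(1)}$ for every $c\ge1$ and every stopping time. SmoothBoost, with the same learner, has error at most $\eta^{1-o(1)}$.

## 7. Conclusions and future work

BrownBoost tolerates adversarial noise, but its worst-case error is roughly the square root of what smooth boosting guarantees. Tuning cannot remove this loss, and halting is an unreliable guide to tuning.

We do not know whether the square root is forced by binary features together with the greedy learner, or whether Theorem 6 holds for binary features. The right exponent for fixed $\gamma$ and $\eta\to0$ is also open. It would be useful to have the corresponding formulas for RobustBoost (Freund, 2009) and for the heuristic of Cheamanunkul et al. (2014), which raises the target error during a run.

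## Appendix

### A. Proof of Theorem 4

We use one feature for each point of a grid of clock values. Each performs the separation described in Section 2. A *gate* prevents the use of a feature if the clock is too large, and a well holds its coefficient in place afterwards. Steering a booster with small groups of examples of different magnitudes follows Long and Servedio (2010).

**The sample.** Assume $\kappa<1$. Choose $\rho'<\rho$ with $\rho'\ge(1-\kappa/2)\rho$ and $\rho'e^{c_0}>\rho$. Let
$$b(\sigma)=\min\{1,\rho'e^{\sigma^2/2}\}.$$
Fix $\sigma_1=\sqrt{2c_0}$ and $\sigma_*>\sigma_1$ with $b(\sigma_*)=1$. Take a grid $\sigma_1<\dots<\sigma_K=\sigma_*$ of spacing $d$. Put $b_k=b(\sigma_k)$ and $\epsilon_k=\Psi(\sigma_k+2d)$. Note that $b_1>\rho$ and $b_K=1$.

We choose
$$\omega,\quad d,\quad\zeta,\quad1/\Lambda_K,\ \dots,\ 1/\Lambda_1,\quad\tau,\quad1/V$$
in this order, each sufficiently small given its predecessors. The symbol $o(1)$ denotes a quantity that the choice of $\zeta$ and the later constants makes negligible compared with $d$. The sample has four parts.

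- *Wells.* Each of $h_1,\dots,h_K$ has a well of size $\zeta$.
- *Gates.* For each $k<K$ there is mass $\zeta$ with $u^k=V$ and mass $\frac12\zeta e^{-3\sigma_k^2/2}$ with $u^k=-2V$.
- *Noise.* This is a set $N$ of mass $\eta$.
- *Main part.* This has the remaining mass. Draw $\xi$ uniformly from $[0,1]$. Independently for each $k$, draw $v_k$ with $\ln|v_k|$ uniform on $[0,\Lambda_k]$ and an independent sign, negative with probability $\epsilon_k$. Set $u^k=-\tau$ if $\xi\le b_k$, and $u^k=v_k$ otherwise.

Unspecified values of $h_1,\dots,h_K$ are zero. One more feature, $h_0$, has $u^0=-1$ on $N$ and $u^0=\gamma$ everywhere else.

The coefficients will stay bounded, and all the sign conditions and error estimates below hold with slack. They therefore survive a sufficiently fine rounding to finite support and rational masses that keeps the $v_k$ independent. They also survive the $O(\gamma\lambda_0)$ shift that $h_0$ gives to the clean margins. We will rescale $h_1,\dots,h_K$ by positive constants, which affects only the greedy choice and the comparison with $\nu$. All formulas refer to the unscaled features. We choose $\gamma$ last.

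**Contributions to the edges.** With $t=V\lambda_k$, gate $k$ contributes
$$\zeta Vf(s+t)\left[1-\exp\left(-\tfrac32(t^2-2st+\sigma_k^2)\right)\right]\tag{7}$$
to $\Gamma_k$. This is positive if $t=0$, if $t\ge2s$, or if $s<\sigma_k$.

Main examples with $\xi\le b_k$ contribute between $-\tau W$ and $0$. For the others we use the density $1/(\Lambda_kv)$ of $|v_k|$. For every $y$ and every $\lambda>0$ it gives
$$\left|E[v_kf(y+\lambda v_k)]\right|\le\frac{\sqrt{2\pi}}{\Lambda_k\lambda}.\tag{8}$$
Moreover,
$$E[v_kf(s+\lambda v_k)]\ge0\qquad\text{if }s+\lambda\le\sigma_k+2d.\tag{9}$$
To see this, let $F(t)=(1-\epsilon_k)\Psi(s+t)+\epsilon_k\Psi(s-t)$. The left side of (9) is a positive multiple of $F(\lambda)-F(\lambda e^{\Lambda_k})$. Differentiation shows that $F$ first decreases and then increases to its limit $\epsilon_k$. Since $F(\lambda)\ge\Psi(s+\lambda)\ge\epsilon_k$, no later value exceeds $F(\lambda)$.

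***Case I: $s_0\le\sigma_*+1$.*** Call $h_k$ *shut* if $V\lambda_k\le2s_0$, and *latched* if $\lambda_k\ge\beta/(2s_0)$. Let $n$ be the first index with $\sigma_n\ge s_0+d$, or $K$ if there is none. Then $\sigma_k\le s_0+2d$ for all $k\le n$. We argue for as long as
$$s\ge s_0-\omega,\qquad0\le\lambda_0\le s_0,\tag{10}$$
and show in Step 4 that (10) never fails.

*Step 1: barriers.* At $\lambda_k=0$, the variable $v_k$ has positive mean and is independent of the margin. Hence (4) and (7) give $\Gamma_k=\Omega(\zeta)$. At $\lambda_k=\beta/(2s_0)$ and at $\lambda_k=2\beta/s_0$ the well dominates, by (7) and (8). So $\Gamma_k$ is positive at the first point and negative at the second. Thus $0\le\lambda_k\le2\beta/s_0$, and a latched feature stays latched.

If $k<K$ and $s\ge\sigma_k+d$, then (7) is negative at $t=\sigma_k$. It dominates $\Gamma_k$ there because $V$ is large. So $V\lambda_k$ can pass $\sigma_k$ only when $s<\sigma_k+d$.

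*Step 2: a feature of index at most $n$ is latched.* Rescale $h_1,\dots,h_K$ into $[-1,1]$ with rapidly decreasing factors. By Step 1 we can arrange that, while $\lambda_k=0$, the edge of $h_k$ exceeds $\gamma$ and the supremum norms of all later features. The greedy learner then uses none of $h_{n+1},\dots,h_K,h_0$ before it uses $h_n$.

Consider an iteration on $h_k$, with $k\le n$, that starts with all features shut and $\lambda_0=0$. Suppose that $V\lambda_k$ passes $2s_0$. If $k<K$, Step 1 gives $s<\sigma_k+d$. From there up to $\lambda_k=\beta/(2s_0)$, the gate's contribution is nonnegative and the well's is $\Omega(\zeta)$. Any negative contribution of the main part is negligible compared with $\zeta$:

- For $\lambda_k\ge d$ this follows from (8).
- For $\lambda_k\le d$ it follows from (9), since the shut features shift main margins by only $O(Ke^{\Lambda_1}/V)$.
- For $k=K$ the contribution is at least $-\tau$.

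As $\nu\le\gamma/2$ is small, the iteration continues until $h_k$ is latched.

So all features are shut after each iteration until one is latched. For $k=n$ the same argument applies from $\lambda_n=0$, since either $s<\sigma_n$ or $n=K$. Hence a feature of index at most $n$ is latched no later than the first use of $h_n$. Before then, $W$ is bounded below and the edges are bounded away from $\nu$. By Lemma 2, this stage has finitely many iterations.

*Step 3: the main margins.* Condition on $\xi$, and consider the terms $\lambda_kv_k$ with $\xi>b_k$ and $\lambda_k>0$. The margin is their sum plus $o(1)$. The logarithms of their magnitudes are independent and uniform on intervals of length at least $\Lambda_K$. For any large $M$, with probability $1-O(K^2\ln M/\Lambda_K)$, no magnitude and no ratio of two magnitudes lies in $[1/M,M]$. Thus, with probability $1-o(1)$, either the margin is $o(1)$, or it is very large in absolute value and has the sign of the largest term.

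In the second case the largest term has index at most $n$, except with probability $o(1)$. Indeed, terms of larger index occur only if $\xi>b_n$ and some $h_k$ with $k\le n$ is latched. They are $O(e^{\Lambda_{n+1}})$, and $\Lambda_{n+1}/\Lambda_k=o(1)$. Signs are independent of magnitudes, so a largest term of index at most $n$ is negative with probability at least $\Psi(s_0+4d)$.

Once a feature is latched, the second case holds for all but $o(1)$ of the mass with $\xi>b_n$.

*Step 4: (10) persists.* Examples with $\xi\le b_1$ have margin $o(1)$. By (1) and Step 3,
$$\epsilon\ge b_1\Psi(s)+(1-b_1)\Psi(s_0+4d)-o(1).$$
Hence $s\ge s_0-O(d)>s_0-\omega$, and BrownBoost does not halt.

The feature $h_0$ is used only after a latch. At that stage,
$$(b_1-o(1))f(s)\le W\le b(s_0+2d)f(s_0-\omega)+o(1)<\rho f(\omega).$$
The last inequality holds for small $\omega$ because $b(\sigma)f(\sigma)\le\rho'$. It follows that $w(N)<\eta/\rho$ at $\lambda_0=0$, and that $w(N)>\eta/\rho$ at $\lambda_0=s_0$. The edge of $h_0$ equals $\gamma-(1+\gamma)w(N)$. By (3), it is above $\nu$ at the first point and below $\nu$ at the second.

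*Step 5: the error.* By Step 1, every $h_k$ with $k<K$ and $\sigma_k\le s_0-2\omega$ stays shut. On a main example with $\xi\le b(s_0-2\omega)$, all the other features among $h_1,\dots,h_K$ have the value $-\tau$. These include the latched one, so the margin is at most
$$-\tau\beta/(2s_0)+O(Ke^{\Lambda_1}/V)+\gamma s_0<0.$$
Adding the examples with $\xi>b_n$ that Step 3 shows to be misclassified, the error is at least
$$b(s_0-2\omega)+\bigl(1-b(s_0+2d)\bigr)\Psi(s_0+4d)-o(1)\ge\mathcal E(c,\rho)-\kappa.$$

***Case II: $s_0>\sigma_*+1$.*** All estimates here are uniform in $s_0$. Consider the box of nonnegative coefficients with
$$\lambda_0\le\sigma_*^2/s_0,\qquad V\lambda_k\le\sigma_k^2/s_0\quad(1\le k<K),\qquad\lambda_K\le2\beta/s_0.$$
In this box all margins are $O(1/s_0)$ and the main margins are $o(1)/s_0$. Since $-(\ln\Psi)'(z)\ge z$, (1) gives $s=s_0-o(1)/s_0$. So every $f(z_j)/f(s_0)$ lies between positive constants, and $W=(1+o(1))f(s_0)$.

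After division by $f(s_0)$, the arguments for the lower faces and for the well of $h_K$ are unchanged. At $t=\sigma_k^2/s_0$,
$$t^2-2st+\sigma_k^2=\sigma_k^2\left(\sigma_k^2/s_0^2-1+o(1)\right).$$
This is negative and bounded away from zero, so each gate blocks its upper face. At $\lambda_0=\sigma_*^2/s_0$,
$$w(N)\ge(1-o(1))\eta e^{\sigma_*^2/2}\ge(1-o(1))\eta/\rho'>\eta/\rho.$$
BrownBoost therefore stays in the box and never halts.

While $\lambda_K=0$ the greedy edge is bounded away from $\nu$, so by Lemma 2 the feature $h_K$ is eventually used. It has no gate, and its first use latches it. From then on every main margin is at most $(-\tau\beta/2+O(Ke^{\Lambda_1}/V)+O(\gamma))/s_0<0$. The error is $1-o(1)$. □

### B. Proof of Theorem 9

Let $\ell=\max\{s_0,\sqrt L\}$. Choose $K_1,K_2,K_3$ successively large, depending only on $\kappa$, and put
$$\delta=\frac{\rho}{K_1\sqrt L},\qquad R=\frac{K_2L}{\ell},\qquad\omega=\frac{K_3\gamma L}{\ell}.$$
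Implied constants may depend on $\kappa$, and $o(1)$ refers to $\gamma L^2\to0$, uniformly in $c\ge1$. Group sizes are rounded down to multiples of four. The resulting errors are negligible for large $m$.

**The groups.** Fix sets $N\subset S$ of masses $\eta$ and $1/3$. Choose disjoint sets $B,G\subset S\setminus N$ as follows.

- *Case I: $e^{-c}\ge\rho/2$.* Give $B$ mass $b=(1-\kappa)\min\{e^c\rho,1/4\}$, and give $G$ mass $(1-b)\epsilon-\delta$. Here $\ell\le2\sqrt L$ and $\epsilon=\Omega(\rho/\sqrt L)$, so $\delta\le\kappa\epsilon/2$ for large $K_1$. The sets fit because $\epsilon<0.08$.
- *Case II: $e^{-c}<\rho/2$.* Give $B$ mass $1/4$, and let $G$ be empty. Here $\ell=s_0$.

In both cases $B\cup G$ has at least the mass claimed in the theorem. Let $A$ be the complement of $B\cup G\cup N$. For a set $X$, write $W_X=E[f(z)\mathbf 1_X]$.

**The learner.** To *split* a set is to be correct on a specified number of its examples, those of lowest margin, and wrong on the rest. If its margins span an interval of length $x$, then after a step $\alpha$ they span one of length at most $\max\{x,2\alpha\}$. A split is *minimal* if it uses the smallest number that gives edge at least $\gamma$ conditionally on the complement of $N$. This ensures (2).

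Let $T$ be the sum of the steps so far.

1. While $T\le3\omega$, the hypothesis is wrong on $S$ and splits the complement of $S$ minimally.
2. Afterwards it splits $G$ with a quarter correct, splits $B$ with half correct, and splits $A$ minimally. It is wrong on $N$ exactly when their common value $z_N$ is positive.

There is one exception. If being wrong on $N$ would give edge at most $\nu$, the learner is correct on just enough of $N$ to make the edge lie in $(0,\nu]$. This is possible for large $m$. It repeats this answer forever, and we say that the run is *frozen*. On any other call, $w(N)\le\gamma$ and the edge is at most $3\gamma$.

The first two calls will fall in phase 1 and need no knowledge of $c$. All four sign patterns $(u,u')$ occur in the two answers. The log-weights in the third call are, up to a constant,
$$-s\alpha_1u-s\alpha_2u'-\alpha_1\alpha_2uu'.$$
They determine $s,\alpha_1,\alpha_2$, and hence $c$ by (1). From then on the learner can track the state. On sequences of calls that BrownBoost cannot produce, it returns the labels.

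**The induction.** We show that the prescribed hypothesis exists whenever $T\le R+\omega$, that each step has length at most $\omega$ and edge at most $3\gamma$ throughout, and that the run freezes once $T>R$.

Assume this for the preceding iterations. Then $s=s_0-O(\gamma L/\ell)>0$ and all $|z_j|=O(\ell)$. The margins in each split set span at most $8\omega$. Consequently $f(z)$ and $\Psi(\pm z)$ vary by a factor $1+O(\gamma L)$ within such a set, and also during a step of length $\omega$. In particular $w(N)\le2\gamma$. Also $z_N\ge-2\omega$.

In phase 2 the margins of $B$ and of $G$ each span at most $2\omega$. The mean margin of $B$ stays in $[-4\omega,-3\omega)$. The mean margin of $G$ starts there and decreases at rate $1/2$. So $B\cup G$ is misclassified in both phases.

We prove below that at the start of each iteration
$$E_w[z]=\Omega(\ell/L),\tag{11}$$
with a constant independent of $K_3$, and that in phase 2
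$$W_G\le(1+o(1))W_A,\qquad\gamma L\,W_B=o(W_A).\tag{12}$$

In phase 1 all $z_j=s_0+O(\omega)$. So (11) holds, and the split exists because the complement of $S$ has weight $2/3+o(1)$. In phase 2, $B$ contributes $O(\gamma L)W_B$ to $E[f(z)u]$, and $G$ contributes $-(\frac12+o(1))W_G$. By (12), the contribution required of $A$ lies between $-o(W_A)$ and $(\frac12+o(1))W_A$. A minimal split therefore exists, and it overshoots the edge $\gamma$ by $O(1/m)$.

For $\alpha\le\omega$ we have $(u-g)^2=1+O(\gamma L)$. By (5) and (11),
$$g'\le-\Omega(\ell/L)+O(\gamma L\ell)=-\Omega(\ell/L).$$
The edge thus decreases to $\nu$ within length $\omega$, if $K_3$ is large.

It remains to prove (11) and (12) in phase 2, and to show that
$$W\le(1-\kappa/2)\rho f(z_N)\qquad\text{when }T>R.\tag{13}$$
By (3), inequality (13) gives $(1+\gamma)w(N)\ge(\gamma-\nu)/(1-\kappa/2)$, which freezes the run.

***Case I.*** Let $a$ and $-x$ be the means of $z$ on $A$ and on $G$. Since $A$ has mass at least $2/3$, (1) gives $\Psi(a)\le(\frac32+o(1))\epsilon<\Psi(1)$. Hence $1\le a=O(\sqrt L)$.

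Put $P_A=E[\Psi(z)\mathbf 1_A]$ and $Q_G=E[\Psi(-z)\mathbf 1_G]$. On $B$ we have $z=s_0+O(\gamma\sqrt L)$. So $W_B\le(1-\kappa+o(1))\rho$, and $B$ contributes $b\epsilon+O(\gamma\sqrt L\rho)=b\epsilon+o(\delta)$ to (1). The set $N$ contributes at most $\eta=o(\delta)$. Therefore
$$P_A=Q_G+(1+o(1))\delta.\tag{14}$$
In particular $W_A\ge P_A\ge\delta/2$, which gives the second part of (12).

Suppose that $x\le a-1/a$. Since $f/\Psi$ is increasing, (14) gives $W_G\le(1+O(\gamma L))W_A$. Hence
$$E[zf(z)\mathbf 1_{A\cup G}]\ge\bigl(1/a-O(\gamma La)\bigr)W_A\ge W_A/(2a).$$
Suppose instead that $x>a-1/a$. Then $f(x)\le e\,f(a)$. Also $xf(x)\le e\,af(a)$, because $tf(t)$ decreases for $t\ge1$. The mass of $G$ is at most $0.12$ times that of $A$, so $W_G\le W_A/2$ and the same lower bound holds.

This proves the first part of (12). Since $z\ge1$ on $B$ and $z_N\ge-2\omega$, it also gives $E_w[z]=\Omega(1/\sqrt L)$, which is (11).

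When $T>R$ we have $x\ge R/2-s_0$. For large $K_2$, this makes $W_G$ and $Q_G$ at most $\delta$, and so $P_A\le3\delta$ by (14). The standard estimate $f(a)=O\bigl(\Psi(a)\sqrt{\ln(1/\Psi(a))}\bigr)$ for $a\ge1$ now gives
$$W_A+W_G\le C\delta\sqrt{\ln(1/\delta)}\le C\rho\sqrt{2+\ln K_1}/K_1\le\kappa\rho/4.$$
Here $C$ is absolute and $K_1$ is large. By this time $N$ has descended to $|z_N|\le2\omega$, and $W_N\le\eta=o(\rho)$. Adding the bound on $W_B$ proves (13).

***Case II.*** We show inductively that $z=s_0+o(1)/\ell$ outside $N$. This is already known on $B$. While it holds, $W_B=O(W_A)$, so the minimal split is correct on a fraction $\frac12+O(\gamma L)$ of $A$. The mean margin of $A$ is therefore $O(\omega+\gamma LR)=o(1)/\ell$, which continues the induction. Now (11) and (12) are immediate, and $W=(1+o(1))e^{-c}$.

Let $T>R$. If $|z_N|\le2\omega$, then (13) follows from $e^{-c}<\rho/2$. Otherwise $N$ has been wrong on every iteration, and $0<z_N\le s_0-R$. Then
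$$f(z_N)\ge e^{-c}e^{s_0R/2}=e^{-c}\rho^{-K_2/2},$$
and (13) follows for large $K_2$. □
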